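# Frozen Pinwheels: A Rugged Regime of the Elastic Net with Fixed Retinotopy

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** An optimization theory of orientation maps is hard to distinguish from frozen disorder if its energy has a local minimum near every arrangement of pinwheels. For the elastic net (EN) model, Keil and Wolf found only stripes and square crystals to be stable with the usual stimulus ensembles. They concluded that the energy landscape is smooth, and attributed this to the continuum of stimuli.

**Results.** We prove that the landscape can be rugged for a continuum of stimuli. We consider fixed retinotopy, orientation stimuli uniformly distributed on a disc, and an activation range $\sigma$ in a certain open interval beyond the pattern formation threshold. The cortex is any flat torus, and the continuity parameter $\eta$ is sufficiently small depending on these data. Unselective blobs then form a stable lattice. Every neutral assignment of winding numbers, of size at most $\ln(1/\eta)$, to the blobs is realized by a local minimum of the full EN functional. The number of inequivalent minima is therefore at least exponential in the cortical area, measured in units of the squared column spacing of linear theory.

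**Conclusions.** In this regime the model preserves an arbitrary distribution of pinwheel charge, at the resolution of one column spacing. It needs neither quenched disorder nor a separate freezing mechanism to do so.

## Introduction

Orientation maps in the visual cortex are aperiodic, yet their pinwheel statistics agree across distantly related mammals [1]. One proposed explanation is that they optimize a compromise between stimulus coverage and map continuity. The EN model of Durbin and Mitchison [2] expresses this compromise as an energy functional. The opposite proposal is that a map is an accident of early development which has become frozen.

Keil and Wolf [3] observed that these proposals make different predictions only if the energy has few local minima. They therefore asked whether the EN landscape is smooth or rugged. For the circular and uniform stimulus ensembles, their weakly nonlinear analysis and simulations yielded just two stable layouts: pinwheel-free stripes and square pinwheel crystals. This agreed with earlier simulations in which pinwheels annihilated [4]. They concluded that the landscape is smooth, and suggested that the ruggedness familiar from the traveling salesman problem disappears when the stimuli form a continuum. They also considered whether unoriented stimuli might give pinwheels a special role, and found no such effect.

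Other models can have several stable aperiodic maps. Long-range suppression stabilizes families of quasiperiodic planforms [5], and the amplitude equations of [3] give aperiodic planforms for ensembles with a large fourth moment. These states consist of a few global Fourier modes, so their pinwheels cannot be chosen independently in different places. Coupling to ocular dominance stabilizes pinwheel crystals [6]. For a different dimension reduction energy, t-SNE, the abundance of critical points is studied in [7]. We know of no earlier proof of ruggedness for the EN with a continuous, translation-invariant ensemble.

Here we give such a proof for the uniform ensemble of [3], with fixed retinotopy, $\sigma$ in a suitable interval, and small $\eta$. Beyond a second threshold in $\sigma$, optimal coverage requires a small fraction of the cortex to be unselective. We show that this fraction can condense into a rigid lattice of blobs, and that each blob traps any prescribed topological charge. Minimality is proved against all nearby maps, without a planform ansatz or an expansion in the amplitude.

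## Results and Discussion

### Model definition

The cortex and the visual field are identified with a flat two-dimensional torus $T$. An orientation map is a function $z\in H^1(T;\mathbb C)$, with selectivity $\varrho=|z|$ and preferred orientation $\frac12\arg z$. An ordinary pinwheel has winding number $\pm1$.

Stimulus positions are uniform with unit density. The orientation feature $s\in\mathbb C$ has a rotation-invariant law $\mu$ supported in $|s|\le S$. With fixed retinotopy, the EN energy is

$$
\mathcal F[z]=-\sigma^2\int_T dy\int\mu(ds)\,\ln\int_T G(y-x)\,e^{-|s-z(x)|^2/2\sigma^2}dx+\frac\eta2\int_T|\nabla z|^2. \tag{1}
$$

Here $G$ is the normalized periodic Gaussian of width $\sigma$. The *uniform ensemble* is the uniform law on $|s|\le2$. We write

$$
K=\ln(1/\eta),\qquad \Lambda=2\pi\sigma/\sqrt K .
$$

The length $\Lambda$ is the column spacing predicted by linear stability analysis [3]. Small $\eta$ thus means a long interaction range $\sigma/\Lambda$. In this limit, patterns form for $\sigma<1$.

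Because of the continuous symmetries, minima are not isolated. We call a nonempty compact set $\mathcal M\subset H^1$ a *stable set of minima* if $\mathcal F$ is constant on $\mathcal M$ and strictly larger at every other map in some $L^2$-neighborhood of $\mathcal M$. Bounded parts of sublevel sets of $\mathcal F$ are compact in $L^2$, so such a set is surrounded by a positive energy barrier. Gradient descent started sufficiently close to it in $H^1$ stays close forever.

### A second threshold creates unselective cortex

Without the continuity term, the best one can do is to offer the same optimal distribution $\nu$ of values of $z$ at every position. Finding $\nu$ is a rate-distortion problem [8]. We are interested in the case

$$
\nu=p\,\delta_0+(1-p)\cdot(\text{uniform law on }|z|=a),\qquad 0<p<1,\quad a>0 .
$$

For this $\nu$, put

$$
Z(s)=\int e^{-|s-z|^2/2\sigma^2}\nu(dz),\qquad k_s(z)=\frac{e^{-|s-z|^2/2\sigma^2}}{Z(s)},\qquad W(|z|)=1-\int k_s(z)\,\mu(ds). \tag{2}
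$$

The distribution $\nu$ is optimal exactly when $W\ge0$. We use a nondegenerate form of this condition.

**Condition (B).** The law $\mu$ is not concentrated on one circle. For some $p$ and $a$, the function $W$ is nonnegative, vanishes exactly at $0$ and $a$, and has positive second derivative at both points.

**Theorem 1.** *For the uniform ensemble there is $\sigma_2\in(0,1)$ such that (B) holds for all $\sigma<\sigma_2$ sufficiently close to $\sigma_2$. Moreover, $p\to0$ as $\sigma\uparrow\sigma_2$.*

*For every $S>2\sigma$ and every $p\in(0,1)$, (B) also holds for a suitable mixture of unoriented stimuli with stimuli on the circle $|s|=S$.*

The proof is in the Appendix.

### Every neutral arrangement of charges on the blobs is stable

**Theorem 2.** *There is an absolute constant $p_0>0$ with the following property. Fix $\mu$ and $\sigma$ satisfying (B) with $p\le p_0$, and fix a flat torus $T$. For every sufficiently small $\eta$ there is an asymptotically triangular lattice $\mathcal L=\{x_1,\dots,x_n\}\subset T$ with*

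$$
n=\Big(\frac{\sqrt3}{4}+o(1)\Big)\frac{|T|}{\Lambda^2}
$$

*for which the following holds. Let $\Omega_0$ be the union of the discs $B(x_j,b)$, where $n\pi b^2=p|T|$. For every*

$$
d\in\mathbb Z^n,\qquad \sum_j d_j=0,\qquad |d_j|\le K,
$$

*the functional (1) has a stable set of minima $\mathcal M_d$. Each $z\in\mathcal M_d$ is smooth. After a translation it has the following properties, uniformly in $d$ as $\eta\to0$.*

1. *$\big\||z|-a1_{T\setminus\Omega_0}\big\|_{L^1}=o(\Lambda^2)$, and $|z|\to a$ uniformly outside the discs $B(x_j,\frac32b)$.*
2. *The winding number of $z$ on $\partial B(x_j,2b)$ is $d_j$, for every $j$.*
3. *$\mathcal F[z]-\inf\mathcal F=O(\sqrt{\eta K})$. Every map of constant selectivity, and hence every orientation stripe, has energy at least $\mathcal F[z]+c$, with $c>0$ independent of $\eta$.*

By Theorem 1, this applies to the uniform ensemble on an open interval of $\sigma$.

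Three energy scales are involved. At order one, coverage fixes the two selectivities $0$ and $a$ and their proportions. At order $\sqrt\eta$, the tension of the walls between them competes with coverage and fixes the blob lattice. The preferred orientations enter only at order $\eta$, up to logarithms. They are too weak to move the blobs or to pull a pinwheel through a wall.

### The landscape is rugged

**Corollary.** *Under the assumptions of Theorem 2, the following hold for small $\eta$.*

*(a) There are at least $3^n/(24n(2n+1))$ stable sets of minima with charges in $\{-1,0,1\}$ that are not related by symmetries of the model. For all but an exponentially small fraction of these charge patterns, the minimizing maps have no nonzero period in $T$.*

*(b) Take any neutral arrangement of pinwheels with at most $K$ in each disc of radius $\Lambda$. Each pinwheel can be moved by less than $\Lambda$ so that the resulting net charges are exactly the blob charges of a local minimum. If the given pinwheels are at least $2\Lambda$ apart, each occupies its own blob.*

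At the resolution $\Lambda$, part (b) is the situation in which, as noted in [3], optimization and frozen noise become ambiguous.

## Discussion

### Comparison to previous studies

Theorem 2 does not contradict the near-threshold calculations of [3]. A rough numerical evaluation, not used in the proofs, puts $\sigma_2$ near $0.56$. This corresponds to a control parameter $r\approx2$, whereas the gradient descent simulations in [3] reach $r=0.8$. The theorem does show that a continuum of stimuli need not make the landscape smooth. It also shows that weakly oriented stimuli can stabilize pinwheels.

The closest mathematical results concern permanent currents. On suitable multiply connected domains, the Ginzburg–Landau energy has local minima in different homotopy classes [9, 10]. There the holes are prescribed. Here the functional is translation invariant, so the holes must be created and held in place by the map itself. Their number diverges, and the total phase energy can exceed the cost of a vortex. The barrier against charge transfer must therefore be established locally. Physically, it resembles the Bean–Livingston surface barrier [11].

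The proof borrows several established ideas. We use sharp-interface limits to find local minima [12, 13] and separate modulus from phase as in [14]. The rigidity of the lattice is related to Sütő's ground states, which are determined by vanishing Fourier modes [15]. Triangular droplet lattices are optimal for a different nonlocal energy [16]. The zero counting in the Appendix follows the approach of [17].

### Scope of the result

The required smallness of $\eta$ is not quantified and depends on $T$. We do not treat the limit $|T|\to\infty$ at fixed $\eta$, variable retinotopy, or the circular ensemble. We do not identify the global minimum. Inside a blob we control only the net charge. Since the blobs lie on a lattice, the minima are not proposed as realistic maps, and we make no claim that they reproduce the statistics of [1].

## Conclusions

With fixed retinotopy, the uniform ensemble, suitable $\sigma$ and small $\eta$, the EN has exponentially many stable layouts. Their pinwheel charges can be prescribed blob by blob, subject to neutrality. In this regime a converged and nearly optimal map can therefore retain arbitrary information about its history.

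## Methods

### Conventions and cited results

Put $\varepsilon=\sqrt\eta/\sigma$. Unless called absolute, constants may depend on $\mu,\sigma,T$, but not on $\eta$ or $d$. We write $X\lesssim Y$ if $X\le K^CY$ for some constant $C$. A quantity is *negligible* if it is $O(K^{-m})$ for every $m$. The wave vectors of $T$ form a lattice $T^*$, and $\hat f(q)=\int_Tfe^{-iq\cdot x}$. The "$r$-discs" are the discs $B(x_j,r)$.

We use four standard facts.

**(C1) Quantitative isoperimetry** [18]. For a planar set $U$ of area $m$ there is a disc $B$ of area $m$, minimizing $|U\triangle B|$, such that
$$\operatorname{Per}U\ge2\sqrt{\pi m}+c\,m^{-3/2}|U\triangle B|^2 ,$$
with $c$ absolute.

**(C2) Sharp-interface limit** [12]. Let $c_0=\int_0^a\sqrt{2W}$ and $h\to0$. Suppose functions $u_h$ with values in $[0,S]$ minimize $\int\frac h2|\nabla u|^2+W(u)/h$ on each fixed disc, for their own boundary values, up to $o(1)$. Then a subsequence converges in $L^1_{\rm loc}(\mathbb R^2)$ to $a1_H$, where $H$ minimizes perimeter. Thus $H$ is empty, a half-plane, or the plane. The energy measures converge to $c_0$ times length on $\partial H$. The usual comparison proof is unaffected by the $o(1)$ error.

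**(C3) Reshetnyak continuity** [19, Theorem 2.39]. If $u_h\to u$ in $L^1$ on an annulus and the total variations converge, then so do the total variations of the tangential derivatives.

**(C4) Contraction principle.** Let $\Psi$ map the unit ball of a Euclidean space into that space. Suppose $\|D\Psi(0)^{-1}\|\le M$ and $\|D^2\Psi\|\le M$, where $M\ge1$. If $|\Psi(0)|\le1/(4M^3)$, then $\Psi$ has a zero of norm at most $2M|\Psi(0)|$.

### Splitting the energy

Projecting $z$ onto the disc $|z|\le S$ lowers $\mathcal F$, strictly unless it changes nothing. We therefore assume $|z|\le S$ and project competitors when necessary. Since $W$ increases beyond $S$, we have $a\le S$. On bounded intervals, $W$ is comparable to $\operatorname{dist}(\cdot,\{0,a\})^2$ and $\sqrt W$ is Lipschitz.

Let $\delta_z(y,s)=(G*k_s(z))(y)-1$ and $\psi(t)=t-\ln(1+t)\ge0$. By (2), the quantity $E=\mathcal F/\sigma^2+|T|\int\ln Z\,d\mu$ satisfies

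$$
E[z]=A[\varrho]+\varepsilon^2P[z]+N[z], \tag{3}
$$

where $N=\iint\psi(\delta_z)\,dy\,d\mu$, and $A$ and $P$ have the densities

$$
e_A=\tfrac12\varepsilon^2|\nabla\varrho|^2+W(\varrho),\qquad e_P=\tfrac12\big(|\nabla z|^2-|\nabla\varrho|^2\big).
$$

Where $z=\varrho e^{i\theta}$, we have $e_P=\frac12\varrho^2|\nabla\theta|^2$. We write $A[\varrho;O]$ and $P[z;O]$ for the energies in a region $O$.

The function $1+\delta_z$ lies between two positive constants. With norms in $L^2(dy\,d\mu)$, the energy $N$ is therefore comparable to $\|\delta_z\|^2$, and

$$
|N[z']-N[z]|\le C\sqrt{N[z]}\,\|\delta_{z'}-\delta_z\|+C\|\delta_{z'}-\delta_z\|^2. \tag{4}
$$

Averaging over $\arg s$ gives $\bar k_s(\varrho)$ and $\bar\delta_\varrho$. Put $\bar N=\iint\psi(\bar\delta_\varrho)$ and $\bar E=A+\bar N$. The remarks on projection and estimate (4) also hold for these quantities. Jensen's inequality and Taylor's formula give

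$$
\bar N[\varrho]\le N[z]\le\bar N[\varrho]+C\|\delta_z-\bar\delta_\varrho\|^2. \tag{5}
$$

Finally, put $\phi(t)=\int_0^t\sqrt{2W}$ and $\chi=(1-\phi(\varrho)/c_0)_+$. Then $e_A\ge\varepsilon|\nabla\phi(\varrho)|\ge\varepsilon c_0|\nabla\chi|$. Because $p\bar k_s(0)+(1-p)\bar k_s(a)=1$,

$$
\bar k_s(\varrho)-1=\beta(s)(\chi-p)+\zeta_s(\varrho),\qquad \beta(s)=\bar k_s(0)-\bar k_s(a). \tag{6}
$$

Here $\zeta_s$ is uniformly Lipschitz and $|\zeta_s|\le C\sqrt W$. The ratio $\bar k_s(a)/\bar k_s(0)$ is strictly increasing in $|s|$, so $\beta\ne0$ in $L^2(\mu)$.

### Choice of the lattice

Define $\kappa$ by $e^{-\sigma^2\kappa^2}=\varepsilon$. Let $10\gamma$ be the length of a shortest nonzero vector of $T^*$.

**Lemma 1.** *For small $\eta$ there is an asymptotically triangular sublattice $\mathcal L^*\subset T^*$ whose shortest vectors have length in $[\kappa+\gamma,\kappa+2\gamma]$. Every nonzero class of $T^*/\mathcal L^*$ has three representatives of length at most $\kappa-\gamma$ that form a nearly equilateral triangle of side $\kappa+O(1)$.*

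*Proof.* Map $\mathbb C$ into $(\mathbb C/T^*)^2$ by $w\mapsto(w,e^{i\pi/3}w)$. The image of the uniform measure on $|w|=R$ has Fourier coefficients $J_0(R|\xi|)$, where $\xi=0$ exactly for the characters that are trivial on the image. As $R\to\infty$, it therefore converges to Haar measure on the closure of the image. That measure charges every neighborhood of zero.

Take $R=\kappa+\frac32\gamma$. For small $\eta$ we obtain $w$ such that $w$ and $e^{i\pi/3}w$ are within $\gamma/4$ of vectors $g_1,g_2\in T^*$. Let these generate $\mathcal L^*$. Its elementary triangles have sides in $[\kappa+\gamma,\kappa+2\gamma]$.

A point $q\in T^*\setminus\mathcal L^*$ lies in such a triangle, at distance at least $10\gamma$ from its vertices. Hence it lies in the hexagon obtained by cutting off each corner at distance $10\gamma$ along the sides. Checking the six vertices of the hexagon shows that $q$ is within $\kappa+2\gamma-5\gamma+o(1)$ of each vertex of the triangle. The three differences are the required representatives. ∎

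Let $\mathcal L=\{x\in T:e^{ig_1\cdot x}=e^{ig_2\cdot x}=1\}$. It has $n=|T|\,|g_1\times g_2|/4\pi^2$ points. Since $\sigma^2\kappa^2=K/2+O(1)$, this is the number stated in Theorem 2. We take $p_0$ small enough that the $3b$-discs are disjoint.

We also need a sampling inequality. For trigonometric polynomials $h$ with frequencies $|q|\le3\kappa$,

$$
\int_T|h|^2\lesssim\sum_j\oint_{\partial B(x_j,r)}|h|^2\qquad(b\le r\le3b). \tag{7}
$$

To see this, note that summation over $j$ makes different classes modulo $\mathcal L^*$ orthogonal. Within one class, a common exponential can be removed, leaving boundedly many frequencies in $\mathcal L^*$. Distinct plane waves are linearly independent on a circle: continue them to complex angles and go to infinity in a direction where one dominates. After rescaling the lattice cells to unit area, compactness gives a uniform constant.

### Rigidity of the blob lattice

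Let $\Pi=\operatorname{Per}\Omega_0$, which is of order $\sqrt K$, and let

$$
\operatorname{dist}\varrho=\min_{t\in T}\|\varrho-a1_{T\setminus(\Omega_0+t)}\|_{L^1}.
$$

Fix a smooth vector field $\mathbf n$, obtained by scaling one radial field to each blob. We require that $|\mathbf n|\le1$, that $\mathbf n$ is the outer normal on $\partial\Omega_0$, and that it is supported in the $1.2b$-discs.

**Lemma 2.** *If $\operatorname{dist}\varrho\le K^{-2}$ and $\bar E[\varrho]\le\varepsilon(c_0\Pi+\text{negligible})$, then $\operatorname{dist}\varrho$ is negligible.*

*Proof.* We have $\int\chi(1-\chi)\le C\int W\lesssim\varepsilon$. By the coarea formula, some set $\Omega=\{\chi>t\}$ with $\varepsilon^{1/4}<t<1-\varepsilon^{1/4}$ has perimeter at most $\Pi+\text{negligible}$. It satisfies

$$
\|\chi-1_\Omega\|_1+\|\varrho-a1_{T\setminus\Omega}\|_1\lesssim\sqrt\varepsilon .
$$

By (6) and $\bar N\lesssim\varepsilon$,

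$$
|\widehat{(1_\Omega-p)}(q)|\lesssim\sqrt\varepsilon\,e^{\sigma^2|q|^2/2}. \tag{8}
$$

This is negligible for $|q|\le\kappa-\gamma$.

For the rest of the proof, rescale the cells to unit area. Then $\pi b^2=p$, and $\kappa$ is bounded by an absolute constant. Constants without a subscript are now absolute. After a translation, $|\Omega\triangle\Omega_0|=O(1/K)$.

Testing with $\mathbf n$ shows that $\Omega$ has perimeter at least $\Pi-O(1/K)$ in the $1.2b$-discs. Outside them, both its perimeter and its area are $O(1/K)$. Hence there is a radius in $[1.2b,1.4b]$ whose circles about the $x_j$ all miss $\Omega$ and its boundary. These circles split $\Omega$ into pieces $\Omega_j$ and an outer remainder $\Omega'$, and the perimeters add. By (8), the Fourier coefficients of $1_{\cup\Omega_j}-p$ with $|q|\le\kappa-\gamma$ are at most

$$
\tau=|\Omega'|+\text{negligible}.
$$

Shift the lattice slightly so that $\sum_j\int_{\Omega_j}(x-x_j)\,dx=0$. For multi-indices $\iota$, define

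$$
f_j=1_{\Omega_j}-1_{B(x_j,b)},\qquad\Delta_j=\|f_j\|_1,\qquad M_{j,\iota}=\int(x-x_j)^\iota f_j .
$$

Then $|M_{j,\iota}|\le(2b)^{|\iota|}\Delta_j$, and

$$
\sum_j\hat f_j(q)=\sum_\iota\frac{(-iq)^\iota}{\iota!}\sum_jM_{j,\iota}e^{-iq\cdot x_j}.
$$

With the origin at a lattice point, the inner sums depend only on the class of $q$. For a nonzero class, evaluate this identity at the three representatives of Lemma 1. The left sides are at most $\tau$. The resulting linear system for the three terms with $|\iota|\le1$ has a uniformly bounded inverse. For the zero class, the zeroth moment is at most $\tau$ and the first moments vanish.

Write $M_0$ and $M_1$ for the sequences of zeroth and first moments. Parseval's identity on $\mathcal L$ now gives, in $\ell^2$,

$$
\|M_0\|+\|M_1\|\le C\tau+Cb^2\|\Delta\|. \tag{9}
$$

Let $\alpha_j$ be the symmetric difference in (C1) for $\Omega_j$. Comparing areas and first moments shows that the center of the optimal disc is within $C(|M_{j,1}|+b\alpha_j)/b^2$ of $x_j$. Therefore

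$$
\Delta_j\le C\big(\alpha_j+|M_{j,0}|+|M_{j,1}|/b\big).
$$

For small $p_0$, inserting (9) yields $\|\Delta\|\le C\|\alpha\|+C_p\tau$.

Now apply (C1), expand $\sqrt{p+M_{j,0}}$, and use the isoperimetric inequality on the torus for $\Omega'$:

$$
\begin{aligned}
\operatorname{Per}\Omega-\Pi&\ge p^{-3/2}\big(c\|\alpha\|^2-C\|M_0\|^2\big)+c_T\sqrt{|\Omega'|}-C_p\tau\\
&\ge c_p\|\Delta\|^2+c_T\sqrt{|\Omega'|}-C_p\tau .
\end{aligned}
$$

The second line uses (9) and small $p_0$. Since $|\Omega'|\to0$, its square root absorbs its contribution to $\tau$. Thus $\|\Delta\|$ and $|\Omega'|$ are negligible. ∎

Place the optimal one-dimensional wall profile along $\partial\Omega_0$, cut off at distance $\varepsilon K^2$. This trial function has $|A-\varepsilon c_0\Pi|\lesssim\varepsilon^2$, and its $L^1$-distance from $a1_{T\setminus\Omega_0}$ is $\lesssim\varepsilon$. The spectrum of $1_{\Omega_0}-p$ lies in $|q|\ge\kappa+\gamma$, so $\bar N/\varepsilon$ is negligible.

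Let $\varrho_*$ minimize $\bar E$ over $\{\operatorname{dist}\varrho\le K^{-2}\}$, and let $\bar E_*$ be the minimum. Lemma 2 applies to $\varrho_*$. Hence $\operatorname{dist}\varrho_*$ is negligible and the constraint is inactive.

### Trial maps with arbitrary charges

Put $\lambda=\varepsilon^{0.95}$. We measure the concentration of phase energy by

$$
V(z)=\sup_xP[z;B(x,\lambda)] .
$$

**Lemma 3.** *There is $D=K^C$ such that every $d$ in Theorem 2 has a map $z_d$ with*

$$
E[z_d]\le\bar E_*+\varepsilon^2D,\qquad V(z_d)=o(1),\qquad\operatorname{dist}|z_d|\ \text{negligible}.
$$

*Outside $\Omega_0$, it is $\varrho_*$ times a smooth unimodular function with winding number $d_j$ about the $j$-th blob.*

*Proof.* Translate $\varrho_*$ so that it is centered on $\Omega_0$.

*Step 1: the bulk selectivity.* The Euler–Lagrange equation is

$$
-\varepsilon^2\Delta\varrho_*+W'(\varrho_*)+\partial_\varrho\Phi(x,\varrho_*)=0,\qquad
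\Phi(x,\varrho)=\int\big(G*\psi'(\bar\delta_{\varrho_*})\big)(x,s)\,\bar k_s(\varrho)\,d\mu .
$$

The function $\Phi$ is even in $\varrho$, and its derivatives of each fixed order are $\lesssim\sqrt\varepsilon$. In particular, $|\nabla\varrho_*|\le C/\varepsilon$.

Put $g=-\partial_\varrho\Phi(\cdot,a)/W''(a)$ and $w=\varrho_*-a-g$. The nonlinear term in the equation is $\lesssim\varepsilon$ in absolute value at $w=0$. For $|w|\le c$, with $c$ small, its derivative in $w$ is at least $W''(a)/2$. Test the equation with smooth approximations of $\operatorname{sign}(w)(1-|w|/c)_+$. The jump at zero contributes with a favorable sign, and $\varepsilon^2\int|\nabla w|^2\lesssim\varepsilon$. We obtain $\int_{|w|<c/2}|w|\lesssim\varepsilon$.

The same argument applies to $\varrho_*$ near zero, and the remaining set has area $\lesssim\varepsilon$. With $\Sigma=\{\varrho_*>a/2\}$, this proves

$$
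\|\varrho_*-(a+g)1_\Sigma\|_1\lesssim\varepsilon. \tag{10}
$$

*Step 2: finitely many conditions on the phase.* Expand $k_s(\varrho e^{i\theta})=\sum_mk_{s,m}(\varrho)e^{im\theta}$. The coefficients decay faster than exponentially in $m$, and $k_{s,m}(0)=0$ for $m\ne0$. By (10), every unimodular $u$ satisfies

$$
k_s(\varrho_*u)-\bar k_s(\varrho_*)=1_\Sigma\sum_{0<|m|\le K}\big(k_{s,m}(a)+k_{s,m}'(a)\,g\big)u^m
$$

up to an $L^1$-error $\lesssim\varepsilon$. The part of $g$ with $|q|>\kappa$ and the part of $G$ with $|q|>2\kappa$ are also $\lesssim\varepsilon$. Thus $\|\delta_{\varrho_*u}-\bar\delta_{\varrho_*}\|\lesssim\varepsilon$, provided that

$$
\int_\Sigma u^me^{-iq\cdot x}dx=0\qquad(0<|m|\le K,\ |q|\le3\kappa). \tag{11}
$$

*Step 3: solving (11).* For $|y|<b/4$, let $\mathrm d_y$ be the distance to $\mathcal L+y$. By averaging, choose $y$ so that $\int_{\Omega_0}\varrho_*^2\max(\mathrm d_y,\varepsilon)^{-2}$ is negligible. Since $\sum d_j=0$, a product of at most $nK$ vortex dipoles gives a unimodular $u_0$ with winding number $d_j$ at $x_j+y$ and $|\nabla u_0|\lesssim1/\mathrm d_y$.

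Let $\xi\ge0$ be a smooth cutoff that vanishes on $\Omega_0$ and equals one outside the $2b$-discs. For $J\in T^*$, put

$$
e_{m,q}=(u_0e^{iJ\cdot x})^me^{-iq\cdot x},\qquad\varphi=\xi\sum_{m,q}c_{m,q}\overline{e_{m,q}},\qquad u=u_0e^{iJ\cdot x+i\varphi}.
$$

The indices range as in (11), and $c_{-m,-q}=\overline{c_{m,q}}$, so that $\varphi$ is real. Condition (11) is $\Psi(c)=0$, where

$$
\Psi_{m,q}(c)=\frac1{im}\int_\Sigma e_{m,q}\,e^{im\varphi}.
$$

The derivative $D\Psi(0)$ is the Gram matrix $\int_\Sigma\xi\,e_{m,q}\overline{e_{m',q'}}$.

Replacing $\Sigma$ by $T\setminus\Omega_0$ causes a negligible error. Integration by parts then bounds $\Psi(0)$, and the blocks with $m\ne m'$, by $K^C/|J|+\text{negligible}$. By (7), the diagonal blocks have inverses of norm at most $K^C$. Also $\|D^2\Psi\|\le K^C$. These exponents do not depend on $J$. Taking $|J|$ to be about a sufficiently high power of $K$, (C4) solves (11), with $|\nabla u|\lesssim1/\mathrm d_y$.

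Finally, set $z_d=\varrho_*\min(1,\mathrm d_y/\varepsilon)\,u$. The cutoff changes $A$ and $N$ by $\lesssim\varepsilon^2$. The phase energy in $\Omega_0$ is negligible, and $e_P\lesssim1$ elsewhere. Estimate (5) completes the proof. ∎

### Absence of additional blobs

Call $\varrho$ *near-optimal* if $\operatorname{dist}\varrho\le K^{-2}$ and $\bar E[\varrho]\le\bar E_*+\varepsilon^2D$. By Lemma 2, $\operatorname{dist}\varrho$ is then negligible. We center the lattice accordingly.

Fix $c_1>0$ such that $a-2c_1>a/2$ and $W'<0$ on $[a-2c_1,a)$. Let $f$ equal $1$ on $[0,a/2]$, equal $0$ on $[a-2c_1,\infty)$, and be linear in between. Call a region *clean* if, on it,

$$
\int|\nabla f(\varrho)|\lesssim\varepsilon,\qquad\int f(\varrho)\lesssim\varepsilon^2 .
$$

**Lemma 4.** *For near-optimal $\varrho$, the complement of the $1.4b$-discs is clean.*

*Proof.* Testing $\nabla\chi$ with $\mathbf n$ shows that $A/\varepsilon$ is negligible outside the $1.2b$-discs. So is $\int\chi$. Hence $\varrho>a-c_1$ on all circles of some common radius in $[1.2b,1.4b]$. Let $U$ be their exterior.

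Define $\varrho'$ by modifying $\varrho$ in $U$ only. Reflect values in $[a-2c_1,a-c_1]$ about $a-c_1$, and replace smaller values by $a$. Write $A[\varrho]-A[\varrho']=\varepsilon\ell$. Then $\ell\ge0$ is negligible.

The gain $\varepsilon\ell$ includes all the energy in $U\cap\{\varrho<a-2c_1\}$. It also includes a fixed multiple of $\int|\varrho'-\varrho|$ over the reflected set. By the Sobolev inequality, $|U\cap\{\varrho\le a/2\}|\le C\ell^2$. Thus

$$
\int_U|\nabla f(\varrho)|\le C\ell,\qquad\int_Uf(\varrho)+\|\varrho'-\varrho\|_1\le C\alpha,\qquad\alpha:=\ell^2+\varepsilon\ell. \tag{12}
$$

By $|\zeta_s|\le C\sqrt W$ and the Cauchy–Schwarz inequality,

$$
\|\zeta_s(\varrho')-\zeta_s(\varrho)\|_1\le C(\varepsilon\ell+\varepsilon^{1/2}\ell^{3/2}).
$$

We restore the coverage by deforming the large blobs. Let $\varrho''=\varrho'\circ Y^{-1}$, where $Y=\mathrm{id}+h\mathbf n$ and $h$ is a real trigonometric polynomial with frequencies $|q|\le\kappa$. Then

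$$
\widehat{\chi''}(q)=\int\chi'e^{-iq\cdot Y}\det DY .
$$

Up to a negligible operator, its derivative at $h=0$ is $h\mapsto\oint_{\partial\Omega_0}he^{-iq\cdot x}$. Its second derivative is $\lesssim1$. By (7) and (C4), there is $h$ with $\|h\mathbf n\|_{C^1}\lesssim\alpha$ such that $\widehat{\chi''}=\hat\chi$ for $|q|\le\kappa$.

This deformation changes $A$ by $\lesssim\varepsilon\alpha$. It changes the $q$-th Fourier coefficient of any function $F$ by $\lesssim(1+|q|)\alpha\|F\|_1$. Since $\|\zeta_s(\varrho')\|_1\lesssim\sqrt\varepsilon$, and the Gaussian multiplier is at most $\sqrt\varepsilon$ beyond $\kappa$, formula (6) gives

$$
\|\bar\delta_{\varrho''}-\bar\delta_\varrho\|\lesssim\varepsilon\ell+\varepsilon^{1/2}\ell^{3/2}.
$$

The distance $\operatorname{dist}\varrho''$ is still negligible. By (4),

$$
0\le\bar E[\varrho'']-\bar E_*\le\varepsilon^2D-\varepsilon\ell+K^C\varepsilon\ell\,(\sqrt\ell+\sqrt\varepsilon).
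$$

Thus $\ell\le2\varepsilon D$, and (12) proves the lemma. ∎

### The constrained problem

Let $v>0$ be a small constant depending only on $a$. We use the precise representative of $z$, which is absolutely continuous on almost every circle about any center. Call such a circle *good* if $\varrho>a/2$ on it and $\lambda\oint e_P\le8v$.

**Lemma 5.** *Suppose $V(z)\le v$. Let $O$ be a disc, or the region between two nested circles, with good boundary circles. If the $2\lambda$-neighborhood of $O$ is clean, the total winding number of $z$ on $\partial O$ is zero.*

*Proof.* Take a maximal $\lambda/4$-separated set in $O$. About each of its points, choose a good circle of radius in $[\lambda/2,\lambda]$. This is possible by averaging over radii. Indeed, the mean of $\lambda\oint e_P$ is at most $2v$, and the mean of $\max f(\varrho)$ is $\lesssim\varepsilon/\lambda$.

The discs bounded by these circles cover $O$. Taking successive differences partitions $O$ into pieces, each bounded by an absolutely bounded number of arcs of good circles, of length at most $2\pi\lambda$. Along each arc, the phase varies by at most $C\sqrt v/a$. For small $v$, every piece has total winding number zero. Summing proves the claim. ∎

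Consider the maps satisfying

$$
\operatorname{dist}|z|\le K^{-2},\qquad E[z]\le\bar E_*+\varepsilon^2D,\qquad V(z)\le v. \tag{13}
$$

By (3) and (5), $|z|$ is near-optimal and $P[z]\le D$. By Lemma 4, all but a fraction $o(1)$ of the circles about a blob with radii in $[1.6b,1.8b]$ are good. By Lemma 5, they have a common winding number, which we call the *charge* of the blob. It is unchanged if the center moves by $o(b)$.

Let $\mathcal K_d$ consist of the maps satisfying (13) whose charges are $d$, up to a translation of the lattice. It contains $z_d$.

For fixed $\eta$, the set (13) is weakly compact in $H^1$. Here $V$ is weakly lower semicontinuous because

$$
2e_P=\sup_{t>0}\frac{|\operatorname{Im}(\bar z\nabla z)|^2}{|z|^2+t}.
$$

Weak $H^1$-convergence implies uniform convergence on circles, in measure with respect to the radius. The charges are therefore locally constant on (13). It follows that $E$ attains its minimum on $\mathcal K_d$. Let $\mathcal M_d$ be the set of minimizers.

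### No pinwheel can leave a blob

It remains to show that the constraint on $V$ is inactive.

**Lemma 6.** *Uniformly for $z\in\mathcal M_d$ and $x\in T$, we have $P[z;B(x,\lambda)]=o(1)$. If $x$ lies outside the $1.5b$-discs, then also $A[\varrho;B(x,\lambda)]=o(\varepsilon^2)$.*

*Proof.* Take any sequence $\eta\to0$, with arbitrary $d$, $z$ and $x$. It suffices to prove the claims along a subsequence, and constants may depend on that subsequence. Write $B_r=B(x,r)$.

*Step 1: choice of scale.* Between $\varepsilon^{0.9}$ and $\varepsilon^{0.8}$ there are at least $cK$ radii in geometric progression with ratio $3$. Since $\ln(1+P[z])=O(\ln K)$, one of them, $R$, satisfies

$$
Q:=P[z;B_{3R}\setminus B_R]=o\big(1+P[z;B_R]\big). \tag{14}
$$

By (4), a modification in $B_{CR}$ changes $N$ or $\bar N$ by $\lesssim\sqrt\varepsilon R^2$, which is $o(\varepsilon^2)$.

*Step 2: the wall is flat at this scale.* Because $\varrho$ is near-optimal, it minimizes $A$ in $B_{CR}$ up to $O(\varepsilon^2D)=o(\varepsilon R)$. By (C2), $\varrho(x+R\,\cdot)\to a1_H$ along a subsequence, with convergence of energies. Since $e_A\ge\varepsilon|\nabla\phi(\varrho)|$, this has two consequences.

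First, the rescaled total variations of $\phi(\varrho)$ converge. By (C3) and lower semicontinuity on circles, the variation of $\phi(\varrho)$ along $\partial B_{tR}$ converges, in measure in $t\in(1,2)$. Its limit is $c_0$ times the number of crossings of the circle with $\partial H$.

Second, for fixed $0<t_0<a$, the set $\{\varrho>t_0\}$ carries at least the fraction $1-\phi(t_0)/c_0$ of the limiting energy. Hence $A[\varrho;B_{2R}\cap\{\varrho\le\sqrt\omega\}]=o(\varepsilon R)$ whenever $\omega\to0$.

*Step 3: choice of a circle.* Fix a closed interval $I\subset(1,2)$ that does not contain the distance from $0$ to $\partial H$. Let $\omega\to0$ sufficiently slowly, with $\omega\ge1/K$. Step 2 and Markov's inequality give the following properties for at least nine tenths of the radii $r\in RI$.

(a) One of three cases holds on $\partial B_r$, the same for all these radii.

- *Selective:* $|\varrho-a|\le\omega$.
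- *Unselective:* $\varrho\le\omega$.
- *Mixed:* $\varrho$ has maximum at least $a-\omega$ and minimum at most $\omega$. Along either arc from the maximum to the minimum, it never rises by more than $\omega$. It is at most $a/2$ on a set of length at least $cR$.

(b) We have $\varepsilon\oint_{\partial B_r}e_A+A[\varrho;B_r\setminus B_{r-\varepsilon}]\le C\varepsilon^2$. The contribution from $\{\varrho\le\sqrt\omega\}$ is $o(\varepsilon^2)$. In the selective case, the whole expression is $o(\varepsilon^2)$.

(c) We have $R\oint_{\partial B_r}e_P\le CQ$ and $P[z;B_{r+2\lambda}\setminus B_r]\le CQ\lambda/R=o(1)$.

Let $\xi_r$ be the radial cutoff that rises linearly from $0$ to $1$ across the layer $B_r\setminus B_{r-\varepsilon}$. Functions on $\partial B_r$ are extended constantly along rays.

*Step 4: a single-valued phase on the circle.* We construct a real function $\theta$ on $\partial B_r$ such that $w=z-\varrho e^{i\theta}$ satisfies

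$$
R\oint|\theta'|^2\le CQ,\qquad|w|\le4\omega,\qquad\oint\big(|w|^2+\varepsilon^2|w'|^2\big)=o(\varepsilon). \tag{15}
$$

In the unselective case, $\theta=0$ works by (b) and (c).

In the selective case, choose two admissible radii $r<r_1$ with $r_1-r\ge cR$. In $B_{r_1}$, compare $\varrho$ with

$$
a+\xi_{r_1}\big(\varrho|_{\partial B_{r_1}}-a\big). \tag{16}
$$

By (b), this function has energy $o(\varepsilon^2)$. Near-optimality gives $A[\varrho;B_{r_1}]\lesssim\varepsilon^2$. Since $f(\varrho)=0$ on the boundary, the Sobolev inequality shows that $B_{r_1}$ is clean. By (a) and (c), $\partial B_r$ is good, so Lemma 5 shows that its winding number is zero. Take $\theta=\arg z$, so that $w=0$.

In the mixed case, let $I_1\subset I_2$ be the maximal arcs about the maximum on which $\varrho>a/2$ and $\varrho>\omega$, respectively. Let $\theta$ be a continuous argument of $z$ on $I_1$, interpolated linearly on the remaining arc. That arc has length at least $cR$, which gives the first bound in (15).

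On $I_2\setminus I_1$ we have $W\ge c\omega^2$, so by (b) this set has length $\lesssim\varepsilon$. By (c), $\arg z$ and $\theta$ differ there by $\lesssim\sqrt{\varepsilon/R}$. Outside $I_2$ we have $\varrho\le2\omega$. Moreover,

$$
|w'|\le|\varrho'|\,|e^{i\arg z}-e^{i\theta}|+\sqrt{2e_P}+S|\theta'| .
$$

The remaining bounds in (15) now follow from (b) and (c).

*Step 5: removing the phase energy.* Let $\bar\theta$ be the mean of $\theta$. In $B_r$, put

$$
\Theta(y)=\bar\theta+\frac{|y-x|}{r}(\theta-\bar\theta),\qquad z'=\varrho e^{i\Theta}+\xi_rw,
$$

and keep $z'=z$ elsewhere. We have $\int_{B_r}|\nabla\Theta|^2\le CQ$. Any concentric annulus of width $2\lambda$ contributes at most $CQ\lambda/R=o(1)$ to this integral. By (b), (15) and the Lipschitz continuity of $\sqrt W$, the term $\xi_rw$ changes $A+\varepsilon^2P$ by $o(\varepsilon^2)$. Therefore

$$
E[z']-E[z]\le\varepsilon^2\big(CQ+o(1)-P[z;B_r]\big). \tag{17}
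$$

We check that $V(z')\le v$. In the layer, $\nabla z'$ equals $e^{i\Theta}\nabla\varrho$ up to $o(1)$ in $L^2$, and $\int|\nabla\varrho|^2\le C$. Where $\varrho>\sqrt\omega$, the angle between $z'$ and $e^{i\Theta}$ is $O(\sqrt\omega)$. The rest of the layer contributes $o(1)$ by (b). Hence $z'$ has phase energy $o(1)$ in the layer. Together with (c), this gives phase energy $o(1)$ in every disc of radius $\lambda$ that meets $B_r$. Other discs are unchanged, and projection onto $|z'|\le S$ does not increase $e_P$.

If $E[z']<E[z]$, then $z'$ satisfies (13). It has the same charges as $z$, because the two maps agree on most of the circles that define them. This contradicts minimality. Thus (17) gives $P[z;B_r]\le CQ+o(1)$. By (14), $P[z;B_R]$ and $Q$ are both $o(1)$.

If $x$ lies outside the $1.5b$-discs, Lemma 4 forces the selective case. We may then also replace the modulus in $B_r$ by (16), with $r$ in place of $r_1$. The same comparison gives $A[\varrho;B_r]=o(\varepsilon^2)$. ∎

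### Proof of Theorem 2

Fix $\eta$ so small that $V<v$ and $\operatorname{dist}|z|<K^{-2}$ on every $\mathcal M_d$.

Suppose $z_k\to z\in\mathcal M_d$ in $L^2$, with $\mathcal F[z_k]\le\mathcal F[z]$. Project the $z_k$ onto $|z|\le S$. The coverage term is continuous in $L^2$, so the energy inequality forces strong convergence in $H^1$. Since $V$ is continuous in $H^1$ and the charges are locally constant, the projected maps eventually lie in $\mathcal K_d$. They therefore lie in $\mathcal M_d$, and the projection changed nothing. The same passage from weak to strong convergence shows that $\mathcal M_d$ is compact. Thus $\mathcal M_d$ is a stable set of minima.

Its elements solve the Euler–Lagrange equation of (1). They are therefore smooth, with $|\nabla z|\le C/\varepsilon$. This gradient bound and Lemma 6 give $|z|\to a$ uniformly outside the $1.5b$-discs. Together with Lemma 2 and the definition of the charges, this proves statements 1 and 2.

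For statement 3, note that $E\ge0$ for all maps, while $E=O(\varepsilon\sqrt K)$ on $\mathcal M_d$. A map of constant selectivity $t$ has

$$
E\ge|T|\Big(W(t)+\int\psi(\bar k_s(t)-1)\,d\mu\Big).
$$

By (6), the integral is positive at $t=0$ and $t=a$. Elsewhere $W>0$, and $W\to1$ at infinity. The right side therefore has a positive lower bound. ∎

### Proof of the Corollary

The most frequent sum of a vector in $\{-1,0,1\}^n$ is zero, so there are at least $3^n/(2n+1)$ neutral patterns. A symmetry relating two of the minima must map blobs to blobs. Its action on the charges is determined by the image of one blob, a point symmetry of $T$, and a possible complex conjugation. This leaves at most $24n$ possibilities.

At most $n3^{n/2}$ patterns are invariant under a nonzero element of $\mathcal L$. For any other pattern, statements 1 and 2 confine the group of periods of $z$ to a ball of radius $o(b)$. That group is therefore trivial. This proves (a).

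For (b), the covering radius of $\mathcal L$ is $(2\sqrt2/3+o(1))\Lambda<\Lambda$. Move each pinwheel to a nearest lattice point, add the charges there, and apply Theorem 2. ∎

## Appendix

### Proof of Theorem 1

Use the variables $u=|z|^2/2\sigma^2$ and $t=|s|^2/2\sigma^2$, and regard $W$ as a function of $u$. The angular average of the Gaussian is

$$
\mathcal Q(u,t)=e^{-u-t}I_0(2\sqrt{ut}),\qquad\int_0^\infty\mathcal Q(u,t)\,dt=1 .
$$

In these variables, (B) asks for a simple zero of $W$ at $u=0$ and exactly one further zero, which is double.

**Uniform ensemble.** Here $t$ is uniform on $[0,L]$, with $L=2/\sigma^2$. Among laws $\nu$ of $u$, maximize $L^{-1}\int_0^L\ln Z_\nu\,dt$, where $Z_\nu=\int\mathcal Q\,d\nu$. A maximizer exists and is supported in $[0,L]$. It is unique, since strict concavity determines $Z_\nu$, whose Taylor coefficients determine the moments of $e^{-u}\nu$. It therefore depends continuously on $L$.

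The maximizer is characterized by $W\ge0$, with equality on its support. Moreover, $W>0$ beyond $L$, and

$$
e^uW(u)=\sum_{k\ge0}\frac{m(k)}{(k!)^2}u^k,\qquad m(x)=\int_0^\infty t^xe^{-t}\Big(1-\frac{1_{[0,L]}(t)}{LZ_\nu(t)}\Big)dt .
$$

Suppose $\nu$ is a single atom at $u_0$. The product formula for $I_0$ shows that $Z_\nu$ is log-concave. The bracket in the last integral therefore changes sign at most three times. If $u_0=0$, then $Z_\nu$ is decreasing and there are at most two sign changes. By Laguerre's rule of signs, $m$ has at most that many zeros on $[0,\infty)$. Descartes' rule for power series [20] then gives the same bound for the zeros of $W$ on $[0,\infty)$, counted with multiplicity.

For $L\le2$, the atom at zero is optimal, because $m(k)/k!=1-L^k/(k+1)!\ge0$. For large $L$, no atom is optimal. Indeed, $\mathcal Q\le e^{-(\sqrt u-\sqrt t)^2}$ bounds its value by $-cL$, whereas the exponential law of mean $L$ has value at least $-1-\ln(1+L)$. Let $L_2$ be the largest $L$ for which the maximizer is an atom, located at $u_0$.

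Positive zeros of $W$ have even order. If $u_0=0$, then $W$ has no other zero, and its zero at the origin has order at most two. By Rouché's theorem, the maximizer would remain an atom for slightly larger $L$. This contradicts the choice of $L_2$. Thus $u_0>0$ and $L_2>2$.

At $L_2$, the zero at $u_0$ is therefore exactly double. The only other possible zero is a simple one at the origin. For $L$ slightly above $L_2$, Rouché's theorem allows only a double zero near $u_0$ and a simple zero near the origin. The simple zero must be at the origin itself, since $W\ge0$. Both zeros carry mass, because the maximizer is not an atom.

This is (B), with $\sigma_2=\sqrt{2/L_2}<1$. Continuity of $\nu$ gives $p\to0$.

**Mixture.** Put $t_0=S^2/2\sigma^2>2$. The ratio $(e^u-1)/(I_0(2\sqrt{ut_0})-1)$ starts at $1/t_0$, initially decreases, and tends to infinity. It attains its minimum $\beta_0<1/t_0$ at some $u_0>0$. The series

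$$
e^uW(u):=e^u-1-\beta_0\big(I_0(2\sqrt{ut_0})-1\big)=\sum_{k\ge1}\Big(1-\frac{\beta_0t_0^k}{k!}\Big)\frac{u^k}{k!}
$$

is nonnegative, and its coefficients change sign at most twice. It therefore has the required zeros.

Given $p$, set $\nu=p\delta_0+(1-p)\delta_{u_0}$ and $\mu=Z_\nu\cdot\big((1-\beta_0)\delta_0+\beta_0e^{t_0}\delta_{t_0}\big)$. Then (2) gives this function $W$, and $\mu$ has total mass $\int(1-W)\,d\nu=1$. ∎
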